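# Global Convergence of Partial Gromov-Wasserstein Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein (GW) distance and its partial version (PGW) are computed by solving a sequence of linearized transport problems, starting from the product coupling. The objective is non-convex, and existing guarantees for these solvers give only a stationary point unless the regularization is strong enough to restore convexity. We prove that they find the *global* minimizer when the inputs are noisy, resampled or partly corrupted copies of a generic shape. The shape may be a compact Euclidean set or a closed Riemannian manifold, and it is unknown to the solver. If both inputs are within $\delta$ of the shape and the regularization satisfies $C\delta^2\le\varepsilon\le\varepsilon_0$, then the entropic problem has a unique minimizer. After a fixed number of warm-up steps, the iterates converge to it linearly, at a rate independent of $\varepsilon$ and of the number of points. The threshold $\delta^2$ is sharp, and the result holds exactly for the shapes whose points are distinguished by a continuous form of color refinement. For these shapes, the warm-up followed by one Frank-Wolfe step also approximates the unregularized PGW distance to any other space of bounded diameter within a constant factor.

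## 1 Introduction

The Gromov-Wasserstein (GW) distance [2] compares two metric measure spaces (mm-spaces) through the coupling that least distorts their internal distances. It needs no common coordinate system, which makes it a natural tool for matching shapes and graphs. Since data contain outliers and missing parts, several authors have relaxed its marginal constraints [4, 5]. Bai et al. [1] showed that a total variation penalty leads to a metric, the Partial Gromov-Wasserstein (PGW) distance, and gave Frank-Wolfe (FW) solvers for it.

Computing the GW distance is NP-hard [8, 9]. In practice, one starts from the product coupling, linearizes the objective, solves a transport problem, and repeats. The transport problem is solved either exactly [1, 5] or with an entropic penalty [6, 7]; see [13] for recent large-scale solvers. These methods often return excellent matchings. However, as [1] emphasizes, their analysis is only local.

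There are two main sources of global guarantees. The first is strong regularization. If the entropic parameter $\varepsilon$ is large compared with the costs, the minimizer is unique and can be found by convex optimization [10, 11, 12]. Such values of $\varepsilon$ blur the matching at the scale of the whole object. The second is a different and more expensive algorithm, such as a global search in low dimension [14, 15] or a semidefinite relaxation [16]. Neither explains the success of the usual solver at small $\varepsilon$.

This paper gives an explanation for the basic task of shape matching, where both inputs are imperfect copies of one object. On identical inputs, every iterate is a positive semidefinite kernel. We show that this positivity leads the iterates to the correct matching, and that it yields the sharp inequalities needed to certify global optimality under noise. To our knowledge, this is the first theorem that guarantees convergence of the entropic GW iteration from its default initialization to a global minimizer at small $\varepsilon$.

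Some of the ideas have precedents. Kersting et al. [17] showed that color refinement of a finite graph is a conditional gradient method for a convex relaxation, and Proposition 3.2 is a counterpart of that observation. Color refinement also gives lower bounds on GW-type distances [20]. Convex relaxations of graph matching are known to be exact for suitable asymmetric graphs, either without noise or with a tolerance that shrinks with the number of vertices [18, 19]. Positive definiteness of the Gibbs kernel is the basis of the theory of Sinkhorn divergences [21].

**Contributions.**

- **Global convergence.** Near every *separated* shape, the entropic solver converges linearly to the unique global minimizer (Theorem 4.2). All constants are independent of the number of points.
- **Sharp hypotheses.** Separation is necessary (Proposition 3.2) and generic (Proposition 3.4). The condition $\varepsilon\gtrsim\delta^2$ cannot be weakened for any shape (Proposition 4.3).
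- **The unregularized metric.** A bounded number of iterations approximates the PGW distance from a separated shape within a constant factor (Theorem 4.4).

## 2 Background

### 2.1 The Partial Gromov-Wasserstein Problem

An mm-space is a compact metric space with a finite Borel measure of full support. We fix $q\ge1$ and $D\ge1$, and assume that all spaces have diameter at most $D$. Let $\mathbb X=(X,d_X,\mu)$ and $\mathbb Y=(Y,d_Y,\nu)$. We write $|\mu|$ for total mass and $\gamma(f)=\int f\,d\gamma$. The set of couplings is $\Gamma(\mu,\nu)$, and $\Gamma_\le(\m u,\nu)$ is the set of plans whose marginals are dominated by $\mu$ and $\nu$. For $\lambda>0$, let

$$
PGW_\lambda(\mathbb X,\mathbb Y)=\min_{\gamma\in\Gamma_\le(\mu,\nu)}\gamma^{\otimes2}\big((d_X^q-d_Y^q)^2\big)+\lambda\big(|\mu|^2+|\nu|^2-2|\gamma|^2\big).\tag{1}
$$

Its square root is a metric [1]. By symmetry and homogeneity, we assume throughout that $0<|\mu|\le|\nu|=1$.

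As in [1, 5], we add to $X$ an isolated point $\hat\infty$. Put $\hat\mu=\mu+(1-|\mu|)\delta_{\hat\infty}$. For $\gamma\in\Gamma(\hat\mu,\nu)$, let

$$
\mathcal L(\gamma)=\gamma^{\otimes2}(L),\qquad L\big((x,y),(x',y')\big)=\mathbb 1_{x,x'\ne\hat\infty}\big(d_X^q(x,x')-d_Y^q(y,y')\big)^2 .
$$

The restriction of $\gamma$ to $X\times Y$ is feasible in (1), with cost $\mathcal L(\gamma)+\lambda(1-|\mu|^2)$. If $2\lambda\ge D^{2q}$, adding mass never increases the cost in (1), and hence

$$
PGW_\lambda(\mathbb X,\mathbb Y)=\min_{\gamma\in\Gamma(\hat\mu,\nu)}\mathcal L(\gamma)+\lambda(1-|\mu|^2).\tag{2}
$$

This large-penalty regime is the one used in [1] when a single input has outliers. For $|\mu|=1$ it is the classical GW problem.

### 2.2 The Solver

For $\varepsilon>0$, the entropic problem is to minimize over $\Gamma(\hat\mu,\nu)$ the functional

$$
\mathcal E_\varepsilon(\gamma)=\mathcal L(\gamma)+\varepsilon\,\mathrm{KL}(\gamma\,|\,\hat\mu\otimes\nu).\tag{3}
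$$

One iteration at temperature $\varepsilon$ replaces $\gamma$ by

$$
\Phi_\varepsilon(\gamma)=\operatorname*{arg\,min}_{\pi\in\Gamma(\hat\mu,\nu)}\ 2(\pi\otimes\gamma)(L)+\varepsilon\,\mathrm{KL}(\pi\,|\,\hat\mu\otimes\nu).\tag{4}
$$

For $\varepsilon=0$, (4) is the FW direction-finding problem for (2).

> **Algorithm 1.** Parameters: temperatures $\tau,\varepsilon>0$ and an integer $K$.
>
> 1. Set $\gamma^{(0)}=\hat\mu\otimes\nu$.
> 2. For $k<K$, set $\gamma^{(k+1)}=\Phi_\tau(\gamma^{(k)})$ (warm-up).
> 3. For $k\ge K$, set $\gamma^{(k+1)}=\Phi_\varepsilon(\gamma^{(k)})$.

The initial plan restricts to the default initialization of [1]. For $\tau=\varepsilon$ and equal masses, Algorithm 1 is the solver of [6], up to the normalization of $\varepsilon$. We measure convergence by $J(\gamma,\pi)=\mathrm{KL}(\gamma|\pi)+\mathrm{KL}(\pi|\gamma)$.

## 3 The Solver on Identical Inputs

Let $\mathbb S=(S,d,\sigma)$ be a probability mm-space. Put $A=d^q$, and use the same letter for the integral operator with this kernel on $L^2(\sigma)$.

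**Definition 3.1.** Let $\mathcal F_0$ be the trivial sigma-algebra. Let $\mathcal F_{k+1}$ be generated by the functions $Af$ with $f\in L^2(\mathcal F_k)$. These sigma-algebras increase with $k$, by induction. We call $\mathbb S$ *separated* if together they generate the Borel sets up to null sets.

Thus points are first colored by their eccentricity $A1$, then by their mean distances to the color classes, and so on. Let $P_k$ denote conditional expectation given $\mathcal F_k$.

**Proposition 3.2.** *Let $\mathbb S$ be any probability mm-space, and run Algorithm 1 with $\mathbb X=\mathbb Y=\mathbb S$. Then*

$$
\mathcal L(\gamma^{(k)})\ge2\|A-P_kAP_k\|_{HS}^2,
$$

*and for fixed $k$ the left side converges to the right side as $\tau,\varepsilon\to0$. The right side decreases with $k$, and its limit is zero if and only if $\mathbb S$ is separated. Moreover, $\min\mathcal E_\varepsilon\to0$ as $\varepsilon\to0$.*

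The proof is given in Appendix B. In particular, if $\mathbb S$ is not separated, the iterates stay bounded away from optimality for all small $\varepsilon$.

**Definition 3.3.** A *shape* is a probability mm-space with more than one point, of one of the following two kinds.

- $S\subset\mathbb R^n$ carries the Euclidean distance, and $\sigma$ has no atoms if $q=1$. We take $M=\mathbb R^n$ to be the affine hull of $S$.
- $S=M$ is a closed connected Riemannian manifold with its geodesic distance, and $\sigma$ is absolutely continuous.

**Proposition 3.4.** *Let $\mathbb S$ be a shape.*

1. *Among the probability measures equivalent to $\sigma$, those that make $S$ separated form an open and dense set in total variation.*
2. *If $S\subset\mathbb R^n$, $q=2$ and $\sigma$ is centered, then $\mathbb S$ is separated whenever the vectors $\int s|s|^{2j}d\sigma(s)$, $1\le j\le n$, are linearly independent. In this case one can take $K=1$ in the theorems below.*

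For the proof, see Appendix C.3.

## 4 Global Convergence

We measure the quality of the inputs by a partial version of Sturm's transportation distance [3].

**Definition 4.1.** An mm-space $\mathbb X$ of mass at most one is *$\delta$-close* to $\mathbb S$ if $X$ and $S$ embed isometrically into a common metric space in which some $\pi\in\Gamma_\le(\mu,\sigma)$ satisfies

$$
\pi(\mathrm{dist}^2)+1-|\pi|\le\delta^2 .
$$

This allows sampling, displacement of points, missing parts and outliers. The inputs may be finite, may have different sizes, and need not be Euclidean or Riemannian. We can now state our main result.

**Theorem 4.2.** *Let $\mathbb S$ be a separated shape. There exist an integer $K$ and constants $\kappa\in(0,1)$, $\varepsilon_0>0$ and $C$, depending only on $\mathbb S,q,D$, with the following property. Suppose that $\mathbb X$ and $\mathbb Y$ are $\delta$-close to $\mathbb S$, that $\tau,\varepsilon\in(0,\varepsilon_0]$, and that*

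$$
\varepsilon\ge C\tau^{-2K}\delta^2 .
$$

*Then:*

1. *$\mathcal E_\varepsilon$ has a unique global minimizer $\gamma^*$.*
2. *The iterates of Algorithm 1 satisfy $J(\gamma^{(k)},\gamma^*)\le\kappa^{2(k-K-3)}$ for all $k\ge K+3$.*
3. *$\mathcal L(\gamma^*)\le C\varepsilon$.*

With the fixed warm-up temperature $\tau=\varepsilon_0$, the condition reads $\varepsilon\gtrsim\delta^2$. The choice $\tau=\varepsilon$ covers the solver of [6] without modification, for $\delta\lesssim\varepsilon^{K+1/2}$. For example, fix $\varepsilon\le\varepsilon_0$ and draw two independent samples from $\sigma$. Empirical measures converge in Wasserstein distance, so almost surely the solver converges to the exact global minimizer for all sufficiently large samples.

The proof is given in Appendix E. It writes $\mathcal E_\varepsilon$ as a relative entropy with respect to a positive semidefinite reference plan, plus a quadratic term. The two terms have the same order, so the constants matter. Positivity gives sharp Gaussian bounds for the reference plan, with no regularity assumption on $\sigma$. These bounds reduce the comparison of the two terms to the norm of a compact operator on divergence-free vector fields. Separation forces this norm to be strictly less than one.

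The next result, proved in Appendix F, shows that the scale $\delta^2$ is optimal.

**Proposition 4.3.** *For every shape $\mathbb S$ of diameter less than $D$, there is $c>0$ such that the following holds for all small $\delta>0$. Some input $\mathbb X=\mathbb Y$ is $\delta$-close to $\mathbb S$ and satisfies*

$$
\mathcal E_\varepsilon(\gamma^{(k)})\ge\min\mathcal E_\varepsilon+c\delta^2\qquad\text{for all }\varepsilon\le c\delta^2\text{ and all }\tau,K,k .
$$

Finally, we return to the unregularized metric (1). No closeness assumption is needed here, and $\lambda$ is arbitrary.

**Theorem 4.4.** *Let $\mathbb S$, $K$ and $\varepsilon_0$ be as in Theorem 4.2, and fix $\tau\in(0,\varepsilon_0]$ and $\lambda>0$. There is a constant $C'$ such that, for all inputs $\mathbb X,\mathbb Y$, every FW direction $\gamma^\sharp\in\Phi_0(\gamma^{(K)})$ satisfies*

$$
\mathcal L(\gamma^\sharp)+\lambda(1-|\mu|^2)\le C'\big(PGW_\lambda(\mathbb X,\mathbb S)+PGW_\lambda(\mathbb Y,\mathbb S)\big).
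$$

*In particular, if one input is $\mathbb S$ up to a rescaling of its mass, the cost of $\gamma^\sharp$ is at most $5C'\,PGW_\lambda(\mathbb X,\mathbb Y)$.*

The proof is given in Appendix D. Further FW iterations with line search can only lower this cost.

## 5 Summary

We have characterized the shapes near which the entropic GW and PGW solver converges to a global minimizer, and determined the order of regularization that this requires. We have also obtained a constant-factor guarantee for the PGW metric itself.

The results have three limitations. First, the constants depend on the shape and come from compactness arguments. Second, Theorem 4.2 concerns the large-penalty problem (2) and counts the mass of the outliers in $\delta^2$. Third, shapes with an exact symmetry are not separated. By Proposition 3.2, handling them requires a mechanism that breaks the symmetry.

## A Notation and Standard Facts

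- Constants denoted by $C$, $c$ or $\lesssim$ depend only on $\mathbb S,q,D$, unless stated otherwise.
- $H=L^2(\sigma)$, with norm $|\cdot|$. We put $U(s)=A(s,\cdot)\in H$, so that $Af(s)=\langle U(s),f\rangle$. The map $U$ is injective on $S$ because $\sigma$ has full support.
- For a pair $(s,s')$, we write $r=d(s,s')$ and $\Delta=U(s')-U(s)$. Then $|\Delta|\le\|\Delta\|_\infty\lesssim r$.
- The *operator* of a coupling $\gamma$ is the contraction $T$ with $\langle f,Tg\rangle=\int f(s)g(s')\,d\gamma$.

For a bounded cost $c$ and $\varepsilon>0$, the entropic transport problem $\min_\pi\pi(c)+\varepsilon\mathrm{KL}(\pi)$ has a unique solution $\pi_c$. Here $\mathrm{KL}(\pi)$ is taken relative to the product of the marginals. The density of $\pi_c$ is $e^{(f\oplus g-c)/\varepsilon}$, with bounded potentials that are unique up to an additive constant [22]. Consequently,

$$
\pi(c)+\varepsilon\mathrm{KL}(\pi)=\pi_c(c)+\varepsilon\mathrm{KL}(\pi_c)+\varepsilon\mathrm{KL}(\pi|\pi_c)\quad\text{for every coupling }\pi,\tag{A.1}
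$$

$$
\varepsilon J(\pi_c,\pi_{c'})=(\pi_{c'}-\pi_c)(c-c').\tag{A.2}
$$

The logarithmic mean is at most the arithmetic mean. For $\bar\gamma=(\gamma+\pi)/2$, this gives

$$
\Big\|\frac{d(\gamma-\pi)}{d\bar\gamma}\Big\|_{L^2(\bar\gamma)}^2\le J(\gamma,\pi).\tag{A.3}
$$

We also use Pinsker's inequality and the Donsker-Varadhan inequality

$$
\gamma(f)\le\mathrm{KL}(\gamma|\pi)+\log\pi(e^f).\tag{A.4}
$$

## B Proof of Proposition 3.2

For a continuous map $W:S\to H$, let $\pi_W\in\Gamma(\sigma,\sigma)$ be the entropic plan at temperature $\varepsilon$ for the cost $2|W(s)-W(s')|^2$.

**Lemma B.1.** *The density of $\pi_W$ is a function of $(W(s),W(s'))$, and its operator is symmetric and positive semidefinite. Suppose that $F_1,F_2:S\to H$ are continuous and that $|F_i(s)-F_i(s')|\ge|W(s)-W(s')|$ for all $s,s'$. Then*

$$
\int\exp\Big(\frac2\varepsilon\big[|W(s)-W(s')|^2-|F_1(s)-F_2(s')|^2\big]\Big)d\pi_W\le1 .\tag{B.1}
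$$

*Proof.* Let $G(x,y)=e^{-2|x-y|^2/\varepsilon}$, a positive semidefinite kernel on $H$. By symmetry and uniqueness, the density is $u(s)u(s')G(W(s),W(s'))$, where $u$ is a positive bounded function of $W$. This proves the first claim.

The left side of (B.1) equals $\iint u(s)u(s')G(F_1(s),F_2(s'))\,d\sigma^{\otimes2}$. By Cauchy-Schwarz for $G$, it is at most the geometric mean of the same integrals for $(F_1,F_1)$ and $(F_2,F_2)$. Each of these is at most the integral for $(W,W)$, which is $1$. ∎

Write $\pi_\varepsilon=\pi_U$. Its optimal value satisfies

$$
2\pi_\varepsilon(|\Delta|^2)+\varepsilon\mathrm{KL}(\pi_\varepsilon)\to0\qquad(\varepsilon\to0).\tag{B.2}
$$

Indeed, partition $S$ into finitely many small cells and couple independently within each cell. This plan has finite entropy and arbitrarily small cost.

Let $T_k$ be the operator of $\gamma^{(k)}$ for the input $(\mathbb S,\mathbb S)$.

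**Lemma B.2.** *$T_k$ is symmetric and positive semidefinite, and $T_k=P_kT_kP_k$. For fixed $k$, $T_k\to P_k$ strongly as the temperatures tend to zero.*

*Proof.* We have $T_0=P_0$. Assume the claims for $k$. The cost in (4) is

$$
2|U(s)|^2+2|U(s')|^2-4\langle U(s),T_kU(s')\rangle .
$$

Up to functions of one variable, this is $2|T_k^{1/2}\Delta|^2$. Hence $\gamma^{(k+1)}=\pi_W$ with $W=T_k^{1/2}U$. The map $P_kU$ generates $\mathcal F_{k+1}$, and $W$ is a function of it. Lemma B.1 now gives the first two claims.

The set $U(S)$ is compact, so $|T_k^{1/2}\Delta|^2\to|P_k\Delta|^2$ uniformly. Comparing $\gamma^{(k+1)}$ with $\pi_U$ at the same temperature and using (B.2), we get $\gamma^{(k+1)}(|P_k\Delta|^2)\to0$. By Jensen's inequality, $T_{k+1}f\to f$ whenever $f$ is a Lipschitz function of $P_kU$. Such functions are dense in $L^2(\mathcal F_{k+1})$, which proves the convergence. ∎

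*Proof of Proposition 3.2.* We have $\mathcal L(\gamma^{(k)})=2\|A\|_{HS}^2-2\langle A,T_kAT_k\rangle_{HS}$. By Lemma B.2, the inner product is at most $\|P_kAP_k\|_{HS}^2$ and converges to this value. This gives the inequality and the limit.

Let $P_\infty=\lim_kP_k$. The lower bound decreases to $2\|A-P_\infty AP_\infty\|_{HS}^2$, which is zero if $\mathbb S$ is separated. Conversely, if it is zero, then $U$ is measurable for the sigma-algebra generated by the $\mathcal F_k$, up to null sets. Since $U$ is continuous and injective, $\mathbb S$ is separated.

Finally, $\pi_\varepsilon$ converges weakly to the diagonal coupling, by (B.2) and the injectivity of $U$. Together with (B.2), this gives $\mathcal E_\varepsilon(\pi_\varepsilon)\to0$. ∎

**Remark B.3.** We will use two consequences of separation.

(a) Every unital algebra of bounded measurable functions that is invariant under $A$ is dense in $H$. Indeed, its closure is $L^2(\mathcal G)$ for some sigma-algebra $\mathcal G$, and $\mathcal F_k\subset\mathcal G$ up to null sets by induction.

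(b) The diagonal is the only coupling of $\sigma$ with itself that has zero distortion. Indeed, such a coupling is carried by the graph of a measure-preserving isometry [2]. By induction, this isometry fixes every element of $L^2(\mathcal F_k)$.

## C Geometry of Shapes

### C.1 Finitely Many Features Control the Distance

Let $\mathbb S$ be a shape. For each $s\in M$, the kernel $A$ is $C^1$ near $(s,s')$ for $\sigma$-almost every $s'$. In the Riemannian case this holds because the cut locus is closed in $M\times M$ and has null slices. Since $A$ is locally Lipschitz, dominated convergence shows that $U:M\to H$ is $C^1$, with $dU_s(v)=\partial_vA(s,\cdot)$.

The map $dU_s$ is injective for $s\in S$. In the Euclidean case, this holds because $S$ lies in no hyperplane of $M$. In the Riemannian case, $\partial_vA(s,\cdot)$ is nonzero near $\exp_s(wv)$ for small $w>0$.

Consider the vectors $\Delta/r$ for distinct points of $S$. Every sequence of them has a subsequence that converges either to another such vector or to $dU_s(v)$ with $|v|=1$. Thus their closure is compact and does not contain $0$. It follows that every dense subspace of $H$ contains unit vectors $f_1,\dots,f_N$ such that

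$$
r\lesssim\max_j|\langle f_j,\Delta\rangle|\qquad\text{on }S\times S.\tag{C.1}
$$

In particular, $|\Delta|\asymp r$.

Now let $\mathbb S$ be separated. Then $\bigcup_kL^2(\mathcal F_k)$ is dense, and we **fix $K$** so that (C.1) holds with $f_j\in L^2(\mathcal F_K)$. Let $T=T_K$ be the operator after $K$ steps at temperature $\tau$. By Lemma B.2, $Tf_j\to f_j$ as $\tau\to0$. Since $|\Delta|\lesssim r$, there is $\tau_0\le1$ such that

$$
r\lesssim\max_j|\langle T^{1/2}f_j,T^{1/2}\Delta\rangle|\le|T^{1/2}\Delta|\qquad\text{for all }\tau\le\tau_0 .\tag{C.2}
$$

We will take $\varepsilon_0\le\tau_0$.

### C.2 Gaussian Bounds and a Spectral Gap

A *field* is an element of $\mathcal H=L^2(\sigma;H)$, with norm $\|\cdot\|$. Lipschitz fields are dense. For a field $\xi$, put $h_\xi(s,s')=\langle\xi(s),\Delta\rangle$.

**Lemma C.1.** *Let $\mathbb S$ be a separated shape. There is $c_0>0$ such that, for all $\varepsilon>0$ and $\tau\le\tau_0$, both $\pi=\pi_\varepsilon$ and $\pi=\pi_{T^{1/2}U}$ satisfy*

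$$
\pi\big(e^{2c_0r^2/\varepsilon}\big)\le2.\tag{C.3}
$$

*If $\xi$ is a Lipschitz field with $\|\xi\|=1$, then*

$$
\pi_\varepsilon(h_\xi^2)\le\varepsilon/4+C_\xi\,\varepsilon^{3/2},\tag{C.4}
$$

$$
2\gamma(h_\xi)^2\le\varepsilon\,\mathrm{KL}(\gamma|\pi_\varepsilon)+C_\xi\,\gamma(r^2)^{3/2}\qquad\text{for all }\gamma\in\Gamma(\sigma,\sigma).\tag{C.5}
$$

*The constant $C_\xi$ depends on $\xi$ only through bounds on its supremum and Lipschitz norms.*

*Proof.* Apply (B.1) with $F_1=W+\varepsilon v/4$ and $F_2=W$, where $v\in H$. This gives

$$
\pi_W\big(e^{\langle v,W(s')-W(s)\rangle}\big)\le e^{\varepsilon|v|^2/8}.
$$

By (C.1) and (C.2), $r$ is therefore bounded by a constant times the maximum modulus of $N$ sub-Gaussian variables with variance proxy $\varepsilon/4$. This proves (C.3).

Differentiate $G(x,y)$ in $x$ along $\xi(s)$ and in $y$ along $\xi(s')$, at the point $(U(s),U(s'))$. The resulting kernel,

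$$
\Big[\frac4\varepsilon\langle\xi(s),\xi(s')\rangle-\frac{16}{\varepsilon^2}\langle\xi(s),\Delta\rangle\langle\xi(s'),\Delta\rangle\Big]G(U(s),U(s')),
$$

is positive semidefinite. Integrating it against $u(s)u(s')\,d\sigma^{\otimes2}$ gives

$$
\int\langle\xi(s),\Delta\rangle\langle\xi(s'),\Delta\rangle\,d\pi_\varepsilon\le\frac\varepsilon4\int\langle\xi(s),\xi(s')\rangle\,d\pi_\varepsilon\le\frac\varepsilon4 .
$$

The first integrand differs from $h_\xi^2$ by at most $C_\xi r^3$. Together with (C.3), this proves (C.4).

For (C.5), choose $\Lambda>0$ with $|\xi(s)-\xi(s')|\le\Lambda|\Delta|$. Put $w=\gamma(h_\xi)$, so that $|w|\lesssim\gamma(r^2)^{1/2}$. If $\Lambda|w|>1/2$, the claim holds after enlarging $C_\xi$. Otherwise,

$$
F_1=\frac{U+w\xi}{1-\Lambda|w|},\qquad F_2=\frac{U}{1-\Lambda|w|}
$$

are admissible in (B.1) with $W=U$. They satisfy

$$
|\Delta|^2-|F_1(s)-F_2(s')|^2\ge2wh_\xi-w^2|\xi(s)|^2-C_\xi|w|(r^2+w^2).
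$$

By (A.4), $4w^2-2w^2\le\varepsilon\mathrm{KL}(\gamma|\pi_\varepsilon)+C_\xi\gamma(r^2)^{3/2}$. ∎

Let $H_s\subset H$ be the range of $dU_s$. For $f\in C^1(M)$, define $\nabla f(s)\in H_s$ by $\langle\nabla f(s),dU_sv\rangle=df_s(v)$. In the same way, define $g(s,s')\in H_s$ for almost every $s'$ by

$$
\langle g(s,s'),dU_sv\rangle=\partial_vA(s,s').
$$

The function $g$ is bounded, since $dU_s$ is uniformly injective on $S$. Let $\mathcal Q$ be the self-adjoint Hilbert-Schmidt operator on $\mathcal H$ with kernel

$$
\mathcal Q(s,s')=g(s,s')\otimes g(s',s).
$$

Let $\Pi$ be the orthogonal projection onto $\{\nabla f:f\in C^1(M)\}^\perp$.

**Lemma C.2.** *If $\mathbb S$ is a separated shape, then $\kappa_0:=\|\Pi\mathcal Q\Pi\|_{op}<1$.*

*Proof.* For $\xi\in\mathcal H$, put $\Xi(s,s')=\langle\xi(s),g(s,s')\rangle$. By the definition of $g$, the function $\Xi(s,\cdot)$ is the orthogonal projection of $\xi(s)$ onto $H_s$. Thus

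$$
|\langle\xi,\mathcal Q\xi\rangle|=\Big|\iint\Xi(s,s')\,\Xi(s',s)\,d\sigma^{\otimes2}\Big|\le\|\Xi\|_2^2\le\|\xi\|^2 .
$$

Suppose that $\kappa_0=1$. By compactness of $\mathcal Q$, equality holds throughout for some unit field $\xi=\Pi\xi$. Viewed as an integral operator on $H$, $\Xi$ is then nonzero and satisfies $\Xi^*=\pm\Xi$.

Define $\mathcal Df(s)=\langle\xi(s),\nabla f(s)\rangle$ for $f\in C^1(M)$. This is a derivation, and $\sigma(\mathcal Df)=0$ because $\xi=\Pi\xi$. Hence $\mathcal D$ is skew-symmetric. Moreover, $\mathcal D(A\psi)=\Xi\psi$ for every $\psi\in H$. If $\mathcal Df=0$, then

$$
\langle\Xi\psi,f\rangle=-\langle A\psi,\mathcal Df\rangle=0\qquad\text{for all }\psi\in H.
$$

So $\Xi^*f=0$, and therefore $\mathcal D(Af)=\Xi f=0$.

Thus $\ker\mathcal D$ is a unital algebra, invariant under $A$, on which $\Xi$ vanishes. It is dense by Remark B.3(a), so $\Xi=0$. This is a contradiction. ∎

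### C.3 Proof of Proposition 3.4

A shape is separated as soon as finitely many functions $Af_j$, with $f_j\in\bigcup_kL^2(\mathcal F_k)$, form an injective map on $S$.

*Openness.* Suppose that $\mathbb S$ is separated. By Remark B.3(a), we can choose the $f_j$ in (C.1) as finite expressions built from $1$ by linear combinations, products and applications of $A$. For fixed expressions, the signed measures $f_j\sigma$ depend continuously on $\sigma$ in total variation. Hence the functions $Af_j$ depend continuously on $\sigma$ in the Lipschitz seminorm. So (C.1) persists for nearby measures.

*Density.* There are distinct points $w_1,\dots,w_N\in S$ and constants $c,\rho_0>0$ with the following property. For all $s\ne s'$, there is an $i$ such that $A(s,\cdot)-A(s',\cdot)$ has constant sign and modulus at least $c\,d(s,s')$ on the ball $B(w_i,\rho_0)$.

To see this, compactify the set of distinct pairs by unit tangent vectors, as in C.1. Near a pair $s\ne s'$, take $w=s$. Near a tangent vector $(s,v)$, take $w\in S$ such that $A$ is $C^1$ near $(s,w)$ and $\partial_vA(s,w)\ne0$. Then pass to a finite subcover.

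Let $\sigma_i$ be the normalized restriction of $\sigma$ to $B(w_i,\rho)$, and put $\sigma'=\sigma+\sum_i\eta_i\sigma_i$ with small $\eta_i>0$. Normalizing $\sigma'$ does not affect separation. The eccentricity of $\sigma'$ is uniformly within $O(\rho)$ of

$$
E=A1+\sum_i\eta_iA(\cdot,w_i).
$$

For $s\ne w_i$, the difference $E(s)-E(w_i)$ is a non-constant affine function of $\eta_i$. By Fubini's theorem, we can choose the $\eta_i$ so that the values $E(w_i)$ are distinct and $\sigma\{s\ne w_i:E(s)=E(w_i)\}=0$ for all $i$.

Let $S_i$ be the set on which the eccentricity of $\sigma'$ is within $C\rho$ of $E(w_i)$, for a large constant $C$. This set is $\mathcal F_1$-measurable for $\sigma'$ and contains $B(w_i,\rho)$. Moreover, $\sigma'(S_i\setminus B(w_i,\rho))\to0$ as $\rho\to0$. Hence, for every pair $s,s'$, some $i$ satisfies

$$
\Big|\int_{S_i}\big(A(s,\cdot)-A(s',\cdot)\big)\,d\sigma'\Big|\ge(c\eta_i-o(1))\,d(s,s'),
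$$

where $o(1)$ is uniform in the pair. So $\sigma'$ is separated for small $\rho$.

*The moment criterion.* Here $A1(s)=|s|^2+\mathrm{const}$. The functions $f_j=|s|^{2j}-\sigma(|s|^{2j})$ are therefore $\mathcal F_1$-measurable, and

$$
Af_j(s)=-2\Big\langle s,\int s'|s'|^{2j}d\sigma(s')\Big\rangle+\mathrm{const}.
$$

Linear independence gives (C.1) with $K=1$. ∎

## D Proof of Theorem 4.4

### D.1 A Common Parametrization

Given couplings of $\hat\mu$ and of $\nu$ with $\sigma$, glue them into a probability space $(\Omega,m)$. It carries maps $a\mapsto x_a,y_a,s_a$ with laws $\hat\mu,\nu,\sigma$. Put $\chi_a=\mathbb 1_{x_a=\hat\infty}$. Let $A_X,A_Y,A$ be the pullbacks of $d_X^q,d_Y^q,d^q$ to $\Omega^2$. In defining $A_X$, we replace $\hat\infty$ by a fixed point of $X$. For $z=(a,b)$ and $z'=(a',b')$, let

$$
L(z,z')=(1-\chi_a)(1-\chi_{a'})\big(A_X(a,a')-A_Y(b,b')\big)^2,\qquad L_0(z,z')=\big(A(a,a')-A(b,b')\big)^2 .
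$$

The functions $r,\Delta,h_\xi$ are evaluated at $(s_a,s_b)$.

A plan in $\Gamma(\hat\mu,\nu)$ lifts to $\Gamma(m,m)$ by drawing $a$ given $x_a$ and $b$ given $y_b$, independently. Lifting preserves $\mathcal L$ and relative entropies. Pushing forward preserves $\mathcal L$ and does not increase relative entropies. Hence minimizers of (3) and (4) lift to minimizers over $\Gamma(m,m)$.

Plans on $S\times S$ lift in the same way, and Lemma C.1 remains valid. From now on, all couplings belong to $\Gamma(m,m)$.

### D.2 Stability of the Warm-Up

**Lemma D.1.** *Let $\tau\le\tau_0$ and $\delta\lesssim1$, and suppose that*

$$
\|A_X-A\|_2+\|A_Y-A\|_2+\|\chi\|_2\lesssim\delta .\tag{D.1}
$$

*Let $T$ be as in (C.2). There is a number $c_*$ such that, for every coupling $\pi$,*

$$
\Big|(\pi\otimes\gamma^{(K)})(L)-\pi\big(|T^{1/2}\Delta|^2\big)-c_*\Big|\lesssim\tau^{-K}\delta\big(\delta+\pi(r^2)^{1/2}\big).
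$$

*Proof.* Let $\gamma_0^{(k)}$ be the iterates for the kernel $L_0$, and put $v_k=\|\gamma^{(k)}-\gamma_0^{(k)}\|_{TV}$. By (D.1), the $L^2$ norm of $L-L_0$ under any product of two couplings is $O(\delta)$. The two costs at step $k$ therefore differ by $O(\delta+v_k)$ in $L^2$ of any coupling. By (A.2) and (A.3),

$$
v_{k+1}\le J\big(\gamma^{(k+1)},\gamma_0^{(k+1)}\big)^{1/2}\lesssim(\delta+v_k)/\tau .
$$

Since $v_0=0$, we get $v_K\lesssim\tau^{-K}\delta$.

Let $\tilde T$ be the operator on $L^2(m)$ of the measure $(1-\chi_{a'})\gamma^{(K)}(dz')$. It is a contraction, and this measure is within $O(\tau^{-K}\delta)$ of $\gamma_0^{(K)}$ in total variation. For $F,F':\Omega\to L^2(m)$ and an operator $T'$, put

$$
I(F,T',F')=\int\langle F_a,T'(F'_a-F'_b)\rangle\,d\pi=\int\langle F_b-F_a,T'F'_b\rangle\,d\pi .
$$

The two integrals agree because the marginals of $\pi$ are equal.

Let $U^X,U^Y,U$ be the row maps of $A_X,A_Y,A$. Dropping the factor $1-\chi_a$ from $L$ changes the integral by $O(\delta^2)$. Expanding the square then gives

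$$
(\pi\otimes\gamma^{(K)})(L)=c_*+2I(U^X,\tilde T,U^Y)+O(\delta^2),
$$

with $c_*$ independent of $\pi$. Also, $\pi(|T^{1/2}\Delta|^2)=2I(U,T,U)$. The difference between the two values of $I$ is

$$
I(U^X,\tilde T,U^Y-U)+I(U^X-U,\tilde T,U)+I(U,\tilde T-T,U).
$$

By the second formula for $I$, the first term is $O(\delta(\delta+\pi(r^2)^{1/2}))$. By the first formula, the second term is $O(\delta\,\pi(r^2)^{1/2})$. The third is $O(\tau^{-K}\delta\,\pi(r))$, by the total variation bound and $\|\Delta\|_\infty\lesssim r$. ∎

### D.3 Conclusion

In this subsection, constants may also depend on $\lambda$ and $\tau$. Put

$$
\delta^2=PGW_\lambda(\mathbb X,\mathbb S)+PGW_\lambda(\mathbb Y,\mathbb S)\le4\lambda .
$$

The optimal partial plans for these two problems each leave mass at most $\delta^2/\lambda$ of $\sigma$ unmatched. Completing them arbitrarily to couplings gives (D.1).

Compare $\gamma^\sharp$ with the diagonal coupling of $m$, for which $r=0$. By optimality of $\gamma^\sharp$, Lemma D.1 and (C.2),

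$$
\gamma^\sharp(r^2)\lesssim\delta\big(\delta+\gamma^\sharp(r^2)^{1/2}\big).
$$

Hence $\gamma^\sharp(r^2)\lesssim\delta^2$, and $\mathcal L(\gamma^\sharp)\lesssim\delta^2+\gamma^\sharp(r^2)\lesssim\delta^2$. Since $\lambda(1-|\mu|^2)\le\delta^2$, the first claim follows.

If $\mathbb Y=\mathbb S$, the second claim is immediate. If $\mathbb X=(S,d,|\mu|\sigma)$, then

$$
PGW_\lambda(\mathbb X,\mathbb S)\le\lambda(1-|\mu|^2)\le PGW_\lambda(\mathbb X,\mathbb Y).
$$

The triangle inequality of [1] then gives $PGW_\lambda(\mathbb Y,\mathbb S)\le4\,PGW_\lambda(\mathbb X,\mathbb Y)$. ∎

## E Proof of Theorem 4.2

Put $\kappa=(1+\kappa_0)/2$, with $\kappa_0$ from Lemma C.2. If no $\varepsilon_0$ and $C$ were suitable, there would be a sequence of counterexamples with

$$
\tau\le\tau_0,\qquad\varepsilon\to0,\qquad\tau^{-2K}\delta^2=o(\varepsilon).
$$

We show that the conclusions hold eventually along any such sequence. We suppress its index, and all limits refer to it. Note that $\delta^2=o(\varepsilon)$.

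### E.1 Splitting the Objective

Complete the two partial plans of Definition 4.1 to couplings, and form $(\Omega,m)$ as in D.1. If $a$ is matched by both partial plans, let $e_a$ be the larger of its two displacements, truncated at $D$. Otherwise let $e_a=D$. Then $m(e^2)\lesssim\delta^2$, $\chi_a\le e_a$, and

$$
|d_X(x_a,x_{a'})-d(s_a,s_{a'})|\le e_a+e_{a'},\qquad|d_Y(y_a,y_{a'})-d(s_a,s_{a'})|\le e_a+e_{a'} .
$$

In particular, (D.1) holds. For $z=(a,b)$, write $e=e_a+e_b$ and $t=r+e$. Primes denote the same quantities at $z'$. Note that $L\lesssim(t+t')^2$.

Put $\bar z=(a,a)$, and define

$$
B(z,z')=L(z,z')-L(\bar z,z')-L(z,\bar z')+L(\bar z,\bar z'),\qquad\ell(z)=\int L(z,\bar z')\,dm(a').
$$

Let $B_0$ be defined in the same way from $L_0$. The analogue of $\ell$ for $L_0$ is $|\Delta|^2$. Writing $B(\pi,\gamma)=(\pi\otimes\gamma)(B)$, we have for all couplings

$$
(\pi\otimes\gamma)(L)=B(\pi,\gamma)+\pi(\ell)+\gamma(\ell)+\mathrm{const}.\tag{E.1}
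$$

**Lemma E.1.** *We have*

$$
|B|\lesssim tt',\qquad|L-L_0|+|B-B_0|\lesssim(e+e')(t+t').
$$

*For every coupling $\gamma$, we also have $\gamma\big(\big|\ell-|\Delta|^2\big|\big)\lesssim\delta\big(\delta+\gamma(t^2)^{1/2}\big)$.*

*Proof.* Put

$$
\alpha=A_Y(b,a')-A_Y(a,a'),\qquad\beta=A_Y(a,b')-A_Y(a,a'),
$$

$$
\theta=A_Y(b,b')-A_Y(a,a')-\alpha-\beta,\qquad\zeta=A_Y(a,a')-A_X(a,a').
$$

Then

$$
B=(1-\chi_a)(1-\chi_{a'})\big[2\alpha\beta+\theta(2\zeta+2\alpha+2\beta+\theta)\big].\tag{E.2}
$$

The triangle inequality in $Y$ gives $|\alpha|\lesssim t$, $|\beta|\lesssim t'$ and $|\theta|\lesssim\min(t,t')$. Also $|\zeta|\lesssim t+t'$. This proves $|B|\lesssim tt'$.

Factoring a difference of squares and using $\chi_a\le e_a$ gives the bound on $L-L_0$. Since $t(\bar z)=e(\bar z)\le2e(z)$, the same bound applies to each of the four terms of $B-B_0$. Integrating it at $(z,\bar z')$ gives the last claim. ∎

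### E.2 Plans Near the Reference Plan

Call a coupling *tight* if it is symmetric and satisfies (C.3). A sequence of couplings $\gamma$ is called:

- *regular* if $\mathrm{KL}(\gamma|\pi_\varepsilon)\to0$;
- *centered* if $\gamma(t^2)=O(\varepsilon)$ and $\gamma(h_\xi)=o(\sqrt\varepsilon)$ for every fixed Lipschitz field $\xi$.

**Lemma E.2.** *If $\pi$ is tight, then every coupling $\gamma$ satisfies*

$$
\gamma(t^2)\lesssim\varepsilon\big(1+\mathrm{KL}(\gamma|\pi)\big).\tag{E.3}
$$

*If in addition $\mathrm{KL}(\gamma|\pi)\to0$, then:*

1. *$\gamma(t^2\mathbb 1_E)=o(\varepsilon)$ whenever $\gamma(E)\to0$;*
2. *$\int(\varepsilon+t^2)\,d|\gamma-\pi|=o(\varepsilon)$;*
3. *$\gamma$ is centered.*

*Proof.* By (A.4), Cauchy-Schwarz and (C.3),

$$
\frac{c_0}\varepsilon\,\gamma(r^2\mathbb 1_E)\le\mathrm{KL}(\gamma|\pi)+\sqrt{2\pi(E)} .
$$

Also $\gamma(e^2)\lesssim\delta^2=o(\varepsilon)$. This gives (E.3) and, with Pinsker's inequality, claim 1.

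For claim 2, split the integral at $t^2=w\varepsilon$, where $w\to\infty$ so slowly that $w\|\gamma-\pi\|_{TV}\to0$. Apply claim 1 to the tails of both $\gamma$ and $\pi$.

By symmetry, $\pi(h_\xi)=\frac12\int\langle\xi(s_a)-\xi(s_b),\Delta\rangle\,d\pi=O(\varepsilon)$. Claim 2 gives $(\gamma-\pi)(h_\xi)=o(\sqrt\varepsilon)$, which proves claim 3. ∎

**Lemma E.3.** *For each $\eta>0$, there are finitely many orthonormal Lipschitz fields $\xi_i$ and numbers $|\kappa_i|\le\kappa_0$, independent of the sequence index, with the following property. With $h_i=h_{\xi_i}$, all couplings satisfy*

$$
B(\pi,\gamma)=2\sum_i\kappa_i\,\pi(h_i)\gamma(h_i)+(\pi\otimes\gamma)(R)\tag{E.4}
$$

*for a kernel $R$ such that:*

1. *if $\varepsilon\le V\to0$ and $\pi(t^2),\gamma(t^2)=O(V)$, then $(\pi\otimes\gamma)(|R|)\le(C\eta+o(1))V$;*
2. *if $\pi$ and $\gamma$ are regular, then $\|R\|_{L^2(\pi\otimes\gamma)}\le(C\eta+o(1))\varepsilon$.*

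*The constant $C$ does not depend on $\eta$. In claim 1 it depends on the constant in $O(V)$.*

*Proof.* **Step 1: the decomposition.** Formula (E.2) applies to $B_0$, with $A$ in place of $A_Y$ and $\chi=\zeta=0$. Suppose that $A$ is $C^1$ near $(s_a,s_{a'})$, which holds almost everywhere. As $r,r'\to0$,

$$
\alpha=\langle g(s_a,s_{a'}),\Delta\rangle+o(r),\qquad\beta=\langle g(s_{a'},s_a),\Delta'\rangle+o(r'),\qquad\theta=o(\min(r,r')).
$$

Therefore the function of $(s_a,s_{a'})$ given by

$$
\sup_{0<r,r'\le\rho}\frac{|B_0-2\langle\Delta,\mathcal Q(s_a,s_{a'})\Delta'\rangle|}{rr'}
$$

tends to zero almost everywhere as $\rho\to0$. It is uniformly bounded, so it also tends to zero in $L^2(\sigma^{\otimes2})$.

Next we approximate $\mathcal Q$ in Hilbert-Schmidt norm, which is the $L^2$ norm of its kernel. The compression of $\Pi\mathcal Q\Pi$ to a sufficiently large finite-dimensional space of Lipschitz fields is arbitrarily close to $\Pi\mathcal Q\Pi$. It has the form $\sum_i\kappa_i\,\xi_i\otimes\xi_i$ with $|\kappa_i|\le\kappa_0$.

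The remaining part $\mathcal Q-\Pi\mathcal Q\Pi$ is the sum of $\frac12(I-\Pi)\mathcal Q(I+\Pi)$ and its adjoint. It is therefore approximated by finite sums $\sum_j(\nabla\psi_j\otimes\zeta_j+\zeta_j\otimes\nabla\psi_j)$, with $\psi_j\in C^1(M)$ and Lipschitz fields $\zeta_j$. Put $p_j(z)=\psi_j(s_b)-\psi_j(s_a)$. Then $p_j=\langle\nabla\psi_j(s_a),\Delta\rangle+o(r)$ uniformly as $r\to0$, and $p_j$ integrates to zero against every coupling.

Thus (E.4) holds with

$$
R=B-2\sum_i\kappa_i\,h_i\otimes h_i-2\sum_j\big(p_j\otimes h_{\zeta_j}+h_{\zeta_j}\otimes p_j\big).
$$

By the approximations above and Lemma E.1, there are $\rho>0$ and a bounded function $\omega$ on $S\times S$ with $\|\omega\|_2\le\eta$, both independent of the sequence index, such that

$$
|R|\le\omega(s_a,s_{a'})\,rr'+C(e+e')(t+t')\quad\text{if }r,r'\le\rho,\qquad|R|\le C_\eta tt'\quad\text{always}.
$$

**Step 2: claim 1.** Choose $\vartheta\to0$ with $\delta^2=o(\vartheta^2\varepsilon)$, and let $E=\{r>\rho\}\cup\{e>\vartheta\sqrt\varepsilon\}$. By Markov's inequality, $\pi(E),\gamma(E)\to0$. By Cauchy-Schwarz, the pairs with $z\in E$ or $z'\in E$ contribute $o(V)$. On the remaining pairs,

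$$
|R|\le\omega rr'+C\vartheta\sqrt\varepsilon\,(t+t').\tag{E.5}
$$

The first term integrates to at most $\|\omega\|_2\sqrt{\pi(r^2)\gamma(r^2)}\le C\eta V$, and the second to $o(V)$.

**Step 3: claim 2.** By Lemma E.2(1), the pairs with $z\in E$ or $z'\in E$ contribute $o(\varepsilon^2)$ to the integral of $R^2$. So does the last term of (E.5). By Lemma E.2(2), it remains to bound

$$
\iint\omega^2r^2r'^2\,d\pi_\varepsilon^{\otimes2}=\varepsilon^2\iint\omega^2\,\varphi_\varepsilon\otimes\varphi_\varepsilon\,d\sigma^{\otimes2},\qquad\varphi_\varepsilon(s)=\varepsilon^{-1}\mathbb E_{\pi_\varepsilon}[r^2\mid s_a=s].
$$

The functions $\varphi_\varepsilon$ are bounded in $L^2(\sigma)$ by (C.3). Let $\varphi$ be a weak limit along a subsequence. For a Lipschitz function $\psi$, apply (C.4) to the fields $\psi f_j$ and use (C.1). This gives $\sigma(\psi^2\varphi)\le C\sigma(\psi^2)$, so $\varphi\le C$ almost everywhere. Since $\varphi_\varepsilon\otimes\varphi_\varepsilon\to\varphi\otimes\varphi$ weakly along the subsequence, the integral above is at most $(C\eta^2+o(1))\varepsilon^2$. ∎

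### E.3 Contraction and Entry into Its Basin

**Lemma E.4.** *There is $\theta_0\in(0,1]$ such that eventually, for all couplings $\gamma_1,\dots,\gamma_4$ with $\mathrm{KL}(\gamma_i|\pi_\varepsilon)\le\theta_0$,*

$$
2\,|B(\gamma_1-\gamma_2,\gamma_3-\gamma_4)|\le\kappa\,\varepsilon\sqrt{J(\gamma_1,\gamma_2)\,J(\gamma_3,\gamma_4)} .
$$

*Proof.* Otherwise, a diagonal argument gives a subsequence along which four regular couplings violate the inequality. The averages $(\gamma_1+\gamma_2)/2$ and $(\gamma_3+\gamma_4)/2$ are regular by convexity.

Fix $\eta>0$ and apply Lemma E.3. By (C.4) and Lemma E.2(2), the integral of $h_\xi^2$ under either average is at most $(1/4+o(1))\varepsilon$. This holds uniformly over unit fields $\xi$ in the span of the $\xi_i$. By (A.3),

$$
\sum_i(\gamma_1-\gamma_2)(h_i)^2\le(1/4+o(1))\,\varepsilon J(\gamma_1,\gamma_2),
$$

and likewise for $\gamma_3,\gamma_4$. The remainder in (E.4) is bounded by (A.3) and Lemma E.3(2). Altogether, the inequality holds with $\kappa_0+C\eta+o(1)$ in place of $\kappa$. For small $\eta$ this is a contradiction. ∎

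**Lemma E.5.** *If $\gamma$ is centered, then $\gamma^+=\Phi_\varepsilon(\gamma)$ is regular.*

*Proof.* Put $J=J(\gamma^+,\pi_\varepsilon)$. By (E.1) and (A.2),

$$
\varepsilon J=2(\pi_\varepsilon-\gamma^+)\big(\ell-|\Delta|^2\big)+2B(\gamma,\pi_\varepsilon-\gamma^+).
$$

By Lemma E.1 and (E.3), the right side is $O(\varepsilon\sqrt{1+J})$. So $J=O(1)$ and $\gamma^+(t^2)=O(\varepsilon)$. The first term on the right is then $o(\varepsilon)$.

For the second term, use (E.4) and Lemma E.3(1) with $V=\varepsilon$. Since $\gamma(h_i)=o(\sqrt\varepsilon)$, this term is at most $(C\eta+o(1))\varepsilon$. As $\eta$ is arbitrary, $J\to0$. ∎

**Lemma E.6.** *The iterates $\gamma^{(K+2)}$ and $\gamma^{(K+3)}$ are regular.*

*Proof.* Let $\pi=\pi_{T^{1/2}U}$ at temperature $\varepsilon$. It is tight by Lemma C.1. Put $J=J(\gamma^{(K+1)},\pi)$. By (A.2), Lemma D.1 and (E.3),

$$
\varepsilon J\lesssim\tau^{-K}\delta\big(\delta+\sqrt{\varepsilon(1+J)}\big).
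$$

Hence $J\to0$, and $\gamma^{(K+1)}$ is centered by Lemma E.2. By the same lemma, regular plans are centered. So Lemma E.5 applies twice. ∎

### E.4 Locating the Global Minimizers

Minimizers of (3) exist, since $\mathcal L$ is weakly continuous and $\mathrm{KL}$ is lower semicontinuous on the compact set $\Gamma(\hat\mu,\nu)$. Every minimizer $\gamma^*$ satisfies $\Phi_\varepsilon(\gamma^*)=\gamma^*$. To see this, compare $\gamma^*$ with $(1-w)\gamma^*+w\pi$, use the convexity of $\mathrm{KL}$, and let $w\downarrow0$.

**Lemma E.7.** *Every sequence of global minimizers $\gamma^*$ is regular.*

*Proof.* Put $I^*=\mathrm{KL}(\gamma^*|\pi_\varepsilon)$ and $V=\varepsilon(1+I^*)$. By (E.1) and (A.1), the inequality $\mathcal E_\varepsilon(\gamma^*)\le\mathcal E_\varepsilon(\pi_\varepsilon)$ reads

$$
\varepsilon I^*\le-B(\gamma^*,\gamma^*)+B(\pi_\varepsilon,\pi_\varepsilon)+2(\pi_\varepsilon-\gamma^*)\big(\ell-|\Delta|^2\big).\tag{E.6}
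$$

We first show that $V\to0$. We have $\mathcal L(\pi_\varepsilon)\lesssim\pi_\varepsilon(t^2)\to0$, so (B.2) gives $\mathcal L(\gamma^*)\le\mathcal E_\varepsilon(\pi_\varepsilon)\to0$. By Lemma E.1, also $(\gamma^*)^{\otimes2}(L_0)\to0$. Every weak limit of the image of $\gamma^*$ on $S\times S$ therefore has zero distortion, and is the diagonal by Remark B.3(b). Thus $\gamma^*(t^2)\to0$. Now (E.6) and Lemma E.1 give $V\to0$.

By (E.3), $\gamma^*(t^2)\lesssim V$. Fix $\eta>0$, and apply (C.5) to all unit fields in the span of the $\xi_i$. This yields

$$
2\sum_i\gamma^*(h_i)^2\le\varepsilon I^*+C_\eta V^{3/2}=\varepsilon I^*+o(V).
$$

By Lemma E.3(1),

$$
|B(\gamma^*,\gamma^*)|\le\kappa_0\varepsilon I^*+(C\eta+o(1))V .
$$

Since $\pi_\varepsilon$ is centered, the same lemma gives $|B(\pi_\varepsilon,\pi_\varepsilon)|\le(C\eta+o(1))\varepsilon$. The last term of (E.6) is $o(V)$ by Lemma E.1. Dividing (E.6) by $\varepsilon$, we obtain

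$$
(1-\kappa_0)I^*\le(C\eta+o(1))(1+I^*).
$$

Since $\kappa_0<1$ and $\eta$ is arbitrary, $I^*\to0$. ∎

### E.5 Conclusion

Let $\gamma^*$ be a global minimizer. For any coupling $\gamma$ and $\gamma^+=\Phi_\varepsilon(\gamma)$, (A.2) and (E.1) give

$$
\varepsilon J(\gamma^+,\gamma^*)=-2B(\gamma-\gamma^*,\gamma^+-\gamma^*).\tag{E.7}
$$

By Lemmas E.4 and E.7, eventually

$$
J(\gamma^+,\gamma^*)\le\kappa^2J(\gamma,\gamma^*)\qquad\text{whenever }\mathrm{KL}(\gamma|\pi_\varepsilon),\ \mathrm{KL}(\gamma^+|\pi_\varepsilon)\le\theta_0 .\tag{E.8}
$$

Any other global minimizer is also a regular fixed point of $\Phi_\varepsilon$, so it equals $\gamma^*$ by (E.8). This proves claim 1. Claim 3 follows from $\mathcal L(\gamma^*)\lesssim\gamma^*(t^2)\lesssim\varepsilon$.

For claim 2, put $J_k=J(\gamma^{(k)},\gamma^*)$. The plans $\gamma^{(K+2)}$, $\gamma^{(K+3)}$ and $\gamma^*$ are regular. By (E.7), the bound $|B|\lesssim tt'$ and Lemma E.2(2), we get $J_{K+3}\to0$.

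It remains to check that the iterates never leave the region where (E.8) applies. Suppose that, along a subsequence, there is a first index $k\ge K+3$ with $\mathrm{KL}(\gamma^{(k)}|\pi_\varepsilon)>\theta_0$. Eventually $k>K+3$, and (E.8) gives $J_{k-1}\le J_{K+3}\to0$. By (E.3), $\gamma^{(k-1)}(t^2)=O(\varepsilon)$. Hence (A.3) gives

$$
(\gamma^{(k-1)}-\gamma^*)(h_\xi)=o(\sqrt\varepsilon)
$$

for each Lipschitz field $\xi$. So $\gamma^{(k-1)}$ is centered, and $\gamma^{(k)}$ is regular by Lemma E.5. This is a contradiction.

Thus, eventually, $J_{K+3}\le1$ and (E.8) applies at every step $k\ge K+3$. This proves claim 2. ∎

## F Proof of Proposition 4.3

Let $X=Y=S\times\{0,1\}$, with the distance $d(s,s')+\delta|i-i'|$ and the product of $\sigma$ with the uniform measure. This space is $\delta$-close to $\mathbb S$.

Flipping the bit in either input alone preserves $L$ and the initial plan. By uniqueness in (4), it preserves every iterate. Hence $\gamma^{(k)}$ is the product of some $\gamma\in\Gamma(\sigma,\sigma)$ with two independent bits.

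Replace these by two equal uniform bits. The entropy term of $\mathcal E_\varepsilon$ increases by $\varepsilon\log2$. Put $F=(d+\delta)^q-d^q\ge\delta d^{q-1}$. The probability that both $i\ne i'$ and $j\ne j'$ rises from $1/4$ to $1/2$, so $\mathcal L$ decreases by

$$
\frac12\iint F(s,s')F(w,w')\,d\gamma(s,w)\,d\gamma(s',w')\ge\frac{\delta^2}2\iint d^{q-1}(s,s')\,d^{q-1}(w,w')\,d\gamma^{\otimes2}.
$$

For $q=1$, the last integral is $1$. For $q>1$, it could vanish only if any two points in the support of $\gamma$ shared a coordinate. The support would then lie in a single row or column, which is impossible since $S$ has more than one point. By compactness of $\Gamma(\sigma,\sigma)$, the integral is at least some $c'>0$ that is independent of $\gamma$. The claim follows with $c=c'/4$. ∎
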